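# Semidefinite Relaxations of the k-Partition Polytope Need Large or Many Blocks to Detect Cliques

Claude

*Autonomous unpublished manuscript*

**Abstract** Interference in a radio network with $n$ transmitters and $k$ frequencies can be bounded from below by a semidefinite relaxation of the minimum $k$-partition problem. Eisenblätter proved that this relaxation violates every clique inequality by less than $\frac12$. It uses a matrix constraint of order $n$, which one would like to trade for smaller ones.

For each fixed $k\ge2$, we determine up to logarithmic factors how far this is possible. Consider any relaxation of the $k$-partition polytope of $K_n$ by linear matrix inequalities (blocks) of orders $b_1,\dots,b_r$, with arbitrary auxiliary variables and real coefficients. If it gives a positive lower bound, however small, for every clique on $k+1$ vertices, then $(\sum_i b_i^{k+1})^{1/(k+1)}=\Omega(n/(k^{12}\ln^3n))$. Conversely, all orders $b_i\le n$ for which this norm is at least $4n(\ln n)^{1/(k+1)}$ are realized by a relaxation with Eisenblätter's clique guarantee. For fixed $k$, the number of blocks of order $b\le n$ needed for positive clique bounds is thus $(n/b)^{k+1}$, up to logarithmic factors. A single block must have order $\Omega(n/\ln^3 n)$, even if $O(n^k)$ linear inequalities are added.

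## 1 Introduction

If $k+1$ transmitters disturb each other pairwise and only $k$ frequencies are available, then some interference is unavoidable. This is the simplest obstruction in frequency planning, and the clique inequalities for the $k$-partition polytope express it. A network with $n$ transmitters has $\binom n{k+1}$ of them.

### 1.1 The Cost of the Semidefinite Bound

Eisenblätter [4] showed that one semidefinite constraint recovers more than half of the right-hand side of all these inequalities at once. He offered this as part of the reason why semidefinite programming gives better interference bounds than linear programming. He also pointed out how large the programs become: the matrix has one row per transmitter, and his instances have up to 4145 transmitters.

Sparsity of a particular network can be used to split the matrix [24]. We ask whether the relaxation itself can be improved in this respect. Is there a formulation, valid for all edge weights, that keeps some of the clique guarantee with much smaller matrices? The smaller matrices need not be submatrices of the original one, and they may involve any number of new variables.

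### 1.2 Earlier Lower Bounds

Strong lower bounds on the total size of semidefinite relaxations are known [11, 13, 19]. They cannot settle our question, because total size $O(n^2)$ suffices here. Bounds that take the block order into account were proved by Fawzi and Parrilo [5] for exact formulations of the cut polytope with blocks of fixed order. Song and Parrilo [23] proved such bounds for constant-factor approximations of the positive semidefinite cone. Our requirement is much weaker than a constant-factor approximation, since the clique bounds only have to be positive.

Positive clique bounds distinguish cliques from $k$-colorable graphs, which links the question to monotone complexity. For monotone Boolean circuits detecting cliques, the exponent $k+1$ is due to Alon and Boppana [1]. De Oliveira Oliveira and Pudlák [17] and Hrubeš [9] asked for lower bounds on monotone linear programs that hold for arbitrarily small margins, see also [18].

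The closest earlier work is by Sheshadri [21]. Among other results, he obtains a bound of $2^{\Omega(n^{1/18})}$ for separating cliques from colorable graphs by monotone circuits of rational linear programs, where the bit length of the data counts towards the cost. That bound does not cover matrix constraints or unrestricted coefficients.

### 1.3 Sketch of Results

The quantity that matters is the $\ell_{k+1}$-norm of the vector of block orders. Proposition 1, our main result, shows that positive clique bounds force this norm to be at least $n$, up to a factor polynomial in $k$ and $\ln n$. It also covers larger cliques, at a further loss polynomial in their size. Proposition 2 gives a converse that uses only principal submatrices and clique inequalities. For fixed $k$, auxiliary variables therefore save at most logarithmic factors. Propositions 3 and 4 draw the consequences for relaxations with few blocks and for growing $k$.

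### 1.4 Preliminaries

Let $V=\{1,\dots,n\}$, and let $(k)_s=k(k-1)\cdots(k-s+1)$. For matrices, $\langle A,F\rangle=\operatorname{tr}(AF)$, and $\|\cdot\|_F$ is the Frobenius norm.

For a function $f$ on $\mathbb Z_k^J$, we write $\mathbb E f$ for its uniform average and $\|f\|^2=\mathbb E|f|^2$. The *support* of a character of $\mathbb Z_k^J$ is the set of coordinates on which it depends. Let $f_S$ be the part of the Fourier expansion of $f$ with support exactly $S$. Then $f^T=\sum_{S\subseteq T}f_S$ is the average of $f$ over the coordinates outside $T$. The *degree* of $f$ is the largest $|S|$ with $f_S\ne0$. For matrix-valued functions, these notions apply entrywise.

We use three published results.

- *Hypercontractivity* [16, Ch. 10]. If $q>2$, $\frac1q+\frac1{q'}=1$, and $f\colon\mathbb Z_k^J\to\mathbb R$, then
$$\sum_S(qk)^{-|S|}\|f_S\|^2\le\big(\mathbb E|f|^{q'}\big)^{2/q'}.\tag{1}$$
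- *Strong subadditivity* [14]. For a state on finite-dimensional systems $Y_1,\dots,Y_l,M$, the conditional von Neumann entropy $H(Y|M)=H(YM)-H(M)$ satisfies
$$H(Y_1\cdots Y_l|M)\le\sum_jH(Y_j|M).\tag{2}$$
- *Gottlieb's theorem* [7]. For $2\le m\le n-2$, the edge incidence vectors of the $m$-cliques of $K_n$ span $\mathbb R^{\binom n2}$.

## 2 The k-Partition Polytope and Its Clique Inequalities

Throughout, $2\le k<n$. For a coloring $y\in\Omega=\mathbb Z_k^V$, let $z_{uv}(y)=1$ if $y_u=y_v$, and $z_{uv}(y)=0$ otherwise. The $k$-partition polytope $\mathcal P_{\le k}(K_n)$ is the convex hull of the vectors $z(y)$, see [3]. For $Q\subseteq V$, let
$$c_Q(y)=\sum_{uv\in E(Q)}z_{uv}(y)$$
be the number of monochromatic edges in $Q$. The clique inequality states that $z(E(Q))\ge1$ if $|Q|=k+1$.

Let $X(z)$ be the symmetric matrix with unit diagonal and off-diagonal entries $(kz_{uv}-1)/(k-1)$. The relaxation studied in [4] is
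$$\Theta_{k,n}=\{z\mid z\ge0,\ X(z)\succeq0\}\supseteq\mathcal P_{\le k}(K_n).$$
If the principal submatrix of $X(z)$ on $Q$ is positive semidefinite, then its entries have a nonnegative sum. This gives
$$z(E(Q))\ge\frac{|Q|(|Q|-k)}{2k},\tag{3}$$
see [4, Props. 5 and 6]. For $|Q|=k+1$, the right-hand side is $\frac{k+1}{2k}>\frac12$.

## 3 Semidefinite Relaxations with Several Blocks

**Definition 1.** A *relaxation with block orders* $b_1,\dots,b_r$ is a set
$$R=\{z\mid \exists x:\ (z,x)\in\mathcal L,\ M_i(z,x)\succeq0\ \text{ for } i=1,\dots,r\}$$
that contains $\mathcal P_{\le k}(K_n)$. Here, $x$ is a real vector of any length, $\mathcal L$ is an affine subspace, and $M_i$ is an affine map into the real symmetric matrices of order $b_i$. For $k<m\le n$, the relaxation *detects $m$-cliques* if $\inf_{z\in R}z(E(Q))>0$ for every $m$-set $Q\subseteq V$.

A linear inequality is a block of order one, and a three-dimensional second-order cone is a block of order two. The set $\Theta_{k,n}$ has one block of order $n$ and $\binom n2$ blocks of order one. It detects $m$-cliques for all $m>k$.

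The following lemma is the usual factorization argument [8, 25].

**Lemma 1.** *Let $R$ detect $m$-cliques, and put $b_0=1$. There are $\varepsilon>0$, functions $F_i$ from $\Omega$ to the positive semidefinite matrices of order $b_i$, with $F_0\equiv1$, and matrices $A_{i,Q}\succeq0$, with $A_{0,Q}\ge\varepsilon$, such that*
$$c_Q=\sum_{i=0}^r\langle A_{i,Q},F_i\rangle\qquad\text{for every $m$-set }Q.\tag{4}$$
*Moreover, $r\ge1$, and if $m\le n-2$, then $\sum_{i\ge1}b_i^2\ge\binom n2$.*

*Proof.* Choose $\varepsilon>0$ such that $z(E(Q))\ge\varepsilon$ on $R$ for all $Q$. Choose a feasible lift $(z(y),x(y))$ of every coloring, and let $F_i(y)=M_i(z(y),x(y))$.

The cone $\mathcal C$ of all functions $\sum_{i\ge0}\langle A_i,F_i\rangle$ with $A_i\succeq0$ is closed. Indeed, each $A_i$ may be restricted to the range of $\mathbb EF_i$, and then the mean of the function bounds all $A_i$.

Suppose that $c_Q-\varepsilon\notin\mathcal C$. Some linear functional $\lambda$ is then nonnegative on $\mathcal C$ and negative at $c_Q-\varepsilon$. After adding a small multiple of $\mathbb E$ and rescaling, we have $\lambda(1)=1$. The point $(\lambda(z),\lambda(x))$ lies in $\mathcal L$, and $M_i$ takes the value $\lambda(F_i)\succeq0$ there. Hence $\lambda(z)\in R$, although $\lambda(c_Q)<\varepsilon$. This contradiction proves (4).

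Since $c_Q$ is not constant, $r\ge1$. The functions $1$ and $z_{uv}-\frac1k$ are nonzero and pairwise orthogonal. For $m\le n-2$, Gottlieb's theorem and (4) place them all in the span of $1$ and the entries of $F_1,\dots,F_r$. Comparing dimensions gives the last claim. □

## 4 The Block Orders Needed to Detect Cliques

The proof of our main result is deferred to Sec. 5.

**Proposition 1.** *Let $2\le k<m\le n$. If a relaxation of $\mathcal P_{\le k}(K_n)$ with block orders $b_1,\dots,b_r$ detects $m$-cliques, then*
$$\Big(\sum_{i=1}^rb_i^{k+1}\Big)^{1/(k+1)}\ \ge\ \frac nL,\qquad\text{where } L=4\cdot10^7\,m^5k^7\ln^3n.\tag{5}$$

For $m=k+1$ and fixed $k$, the condition is also sufficient, up to logarithmic factors.

**Proposition 2.** *Let $b_1,\dots,b_r\in\{1,\dots,n\}$ satisfy $(\sum_ib_i^{k+1})^{1/(k+1)}\ge4n(\ln n)^{1/(k+1)}$. Then there is a relaxation with these block orders on which $z(E(Q))\ge\frac{k+1}{2k}$ for all $(k+1)$-sets $Q$.*

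*Proof.* Choose independent uniformly random sets $V_i\subseteq V$ of size $\max(b_i,k+1)$. If $b_i\ge k+1$, let $M_i$ be the principal submatrix of $X(z)$ on $V_i$. Otherwise, let $M_i$ be $z(E(V_i))-1$ times the identity matrix of order $b_i$. By (3), it suffices that every $(k+1)$-set $Q$ lies in some $V_i$. We have
$$\Pr[Q\subseteq V_i]=\binom{|V_i|}{k+1}\Big/\binom n{k+1}\ge\Big(\frac{b_i}{en}\Big)^{k+1}.$$
These probabilities sum to at least $(4/e)^{k+1}\ln n\ge(k+1)\ln n$. Thus $Q$ is uncovered with probability at most $n^{-(k+1)}$, and a union bound completes the proof. □

The two propositions give the following at once.

**Proposition 3.** *Fix $k\ge2$, and consider relaxations that detect $(k+1)$-cliques as $n\to\infty$.*

1. *For $1\le b\le n$, the least possible number of blocks, all of order at most $b$, is $\Omega((n/b)^{k+1}/\ln^{3k+3}n)$ and $O((n/b)^{k+1}\ln n)$.*
2. *If a relaxation consists of $O(n^k)$ linear inequalities and $s$ further blocks, then one of these blocks has order $\Omega\big(n/(s^{1/(k+1)}\ln^3n)\big)$.*

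For $s=1$, the second statement says that the order of the matrix in $\Theta_{k,n}$ is optimal within a factor $O(\ln^3n)$. For $k\ge3$, this remains true if all triangle inequalities are supplied for free. For $b=1$, the first statement says that a linear extended formulation needs nearly as many inequalities as there are cliques, however small a bound we accept.

**Proposition 4.** *Fix $0<\delta\le1$ and $c>0$, let $n$ be sufficiently large, and let all block orders of a relaxation $R$ be at most $n^{1-\delta}$.*

1. *If $k=\lfloor n^{\delta/13}\rfloor$ and $R$ detects $(k+1)$-cliques, then $R$ has at least $2^k$ blocks.*
2. *If $k\ge\max(2,2c/\delta)$ is fixed and $R$ has at most $n^c$ blocks, then $R$ gives no positive bound for some clique on $m=\lfloor n^{\delta/11}\rfloor$ vertices.*

*Proof.* In the first case, $L\le n^\delta/2$, so (5) gives $r\ge2^{k+1}$. In the second case, the left-hand side of (5) is at most $n^{1-\delta/2}$, whereas $L=o(n^{\delta/2})$. □

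On the clique in the second statement, $\Theta_{k,n}$ gives the bound $m(m-k)/(2k)$.

## 5 Proving the Lower Bound Using Signed Weights

We show that the identities (4) cannot all hold if (5) fails. To this end, we construct signed weights on $\Omega$ under which the left-hand side of one identity vanishes and the right-hand side is positive.

Each term of (4) is cut into pieces by fixing a few colors in $Q$, in the spirit of the junta decompositions in [2, 12]. A piece in which two fixed colors agree may be arbitrarily large compared with $\varepsilon$, so its weight must be exactly zero. The remaining pieces are rescaled to a common size, after which approximate estimates suffice.

### 5.1 Matrix-Valued Functions

A block of order $b$ has about $b^2$ entries. Nevertheless, the number of single coordinates on which it depends noticeably grows only linearly in $b$. This is part 3 of the next lemma, whose proof follows Nayak's entropy argument for random access codes [15].

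**Lemma 2.** *Let $\Phi$ map $\mathbb Z_k^J$ to symmetric matrices of order $b$, with $\mathbb E\Phi=\mathrm{Id}$ and $0\preceq\Phi\preceq B\,\mathrm{Id}$, where $B\ge3$. Put $\sigma=1/(2k\ln B)$ and $\delta_S=\mathbb E\|\Phi_S\|_F^2$.*

1. *If $A\succeq0$ and $f=\langle A,\Phi\rangle$, then $\sum_S\sigma^{|S|}\|f_S\|^2\le e(\operatorname{tr}A)^2$ and $\|f_S\|^2\le\delta_S(\operatorname{tr}A)^2$.*
2. *We have $\sum_S\sigma^{|S|}\delta_S\le eb^2$.*
3. *Pairwise disjoint sets $S_1,\dots,S_l$ of size $s\ge1$ satisfy $\sum_j\delta_{S_j}\le2k^sb\ln B$.*
4. *For $s\ge1$, we have $\sum_{|S|=s}\delta_S\le(2b/\sigma)^s$.*

*Proof.* 1. We have $\mathbb Ef=\operatorname{tr}A$ and $0\le f\le B\operatorname{tr}A$. For $q=2\ln B$, the right-hand side of (1) is therefore at most $B^{2/q}(\operatorname{tr}A)^2=e(\operatorname{tr}A)^2$. The second bound follows from $\|A\|_F\le\operatorname{tr}A$.

2. A diagonal entry of $\Phi$ has the form in part 1 with $\operatorname{tr}A=1$. An off-diagonal entry is the difference of two such functions with $A=\frac14(e_j\pm e_{j'})(e_j\pm e_{j'})^T$, each of trace $\frac12$. By the triangle inequality, every entry contributes at most $e$.

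3. Consider the block-diagonal state with blocks $\Phi(y)/(bk^{|J|})$. Let $Y_S$ be the system holding $y_S$, and let $M$ be the $b$-dimensional system. Then
$$H(Y_S|M)=|S|\ln k-\tfrac1b\operatorname{Ent}(S),\qquad\operatorname{Ent}(S)=\mathbb E\operatorname{tr}(\Phi^S\ln\Phi^S)\ge0.$$
Applying (2) to $S_1,\dots,S_l$ and the set of remaining coordinates gives $\sum_j\operatorname{Ent}(S_j)\le\operatorname{Ent}(J)\le b\ln B$.

Since $\mathbb E\Phi^{S_j}=\mathrm{Id}$, all eigenvalues of $\Phi^{S_j}$ lie in $[0,k^s]$. On this interval, $x\ln x-x+1\ge(x-1)^2/(2k^s)$. Hence
$$\delta_{S_j}\le\mathbb E\|\Phi^{S_j}-\mathrm{Id}\|_F^2\le2k^s\operatorname{Ent}(S_j).$$

4. Use part 3 for $s=1$ and part 2 for $s\ge2$. □

### 5.2 Signed Weights

We start from the standard Sherali–Adams solution for the pigeonhole principle, in which any $k$ vertices of $Q$ receive distinct colors. Put
$$\Lambda=(11m/k)^k,\qquad\theta=\frac1{4m\sqrt k}.$$
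For a coloring $\gamma$ of $I\subseteq V$, let $1_\gamma$ be the indicator of $y_I=\gamma$.

**Lemma 3.** *For every $m$-set $Q$, there is a function $D$ of $y_Q$ with $|D|\le\Lambda$ and the following properties. Let $\gamma$ color a set $I\subseteq Q$ of size $w\le k$, and let $\varphi$ be a real function of $y_{Q\setminus I}$ of degree at most $k-w$.*

1. *If $\gamma$ is not injective, then $\mathbb E[D1_\gamma\varphi]=0$.*
2. *If $\gamma$ is injective, $\mu\ge0$, and $\|\varphi_S\|\le\mu\theta^{|S|}$ for all $S\neq\emptyset$, then $\mathbb E[D1_\gamma\varphi]\ge(\mathbb E\varphi-0.3\mu)/(k)_w$.*
3. *Let $\gamma$ be injective with $w=k-1$, and let $\gamma'$ be its injective extension to a further vertex $v\in Q$. There is a function $D'$ of $y_Q$, independent of $\varphi$, such that*
$$|D'|\le\Lambda,\qquad\mathbb E[D'1_{\gamma'}]=1/k!,\qquad\mathbb E[D1_\gamma\varphi]=\mathbb E[D'1_{\gamma'}\varphi].$$

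*Proof.* For $S\subseteq Q$ with $|S|=s\le k$, let $d(S)$ be the density of the uniform distribution on injective colorings of $S$. These densities have consistent marginals, and $d(S)\le k^s/(k)_s\le e^s$. Define
$$D=\sum_{S\subseteq Q,\ |S|\le k}d(S)_S.$$
Then $D^S=d(S)$ for $|S|\le k$. By inclusion and exclusion, $|d(S)_S|\le(1+e)^s\le4^k$. There are at most $(em/k)^k$ summands, so $|D|\le\Lambda$.

Each $1_\gamma\varphi_S$ depends on at most $k$ coordinates. Thus $\mathbb E[D1_\gamma\varphi_S]$ is its average over injective colorings of $I\cup S$. This proves part 1. For part 2, the pointwise bound $|\varphi_S|\le k^{|S|/2}\|\varphi_S\|$ gives
$$\sum_{S\ne\emptyset}\max|\varphi_S|\le\mu\big((1+\tfrac1{4m})^m-1\big)\le0.3\mu.$$

In part 3, let $c$ be the color missing from $\gamma$. Since $\varphi$ has degree at most one, $\mathbb E[D1_\gamma\varphi]=\varphi(c,\dots,c)/k!$. The function
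$$D'=\frac{k^k}{k!}\Big(1+\sum_{u\in Q\setminus(I\cup\{v\})}\big(k\cdot 1[y_u=c]-1\big)\Big)$$
gives the same value for $\mathbb E[D'1_{\gamma'}\varphi]$, including for $\varphi=1$. Finally, $|D'|\le e^kkm\le\Lambda$. □

To apply Lemma 3, we have to remove terms of high degree exactly. The next lemma does so by a small change of the weights. Its dimension count is modeled on the rank method for monotone span programs [20]. Sheshadri [21] uses a projection of the same kind to obtain exact zeros, also in combination with injective local distributions and hypercontractivity.

**Lemma 4.** *Let $\mathcal E$ be a finite family of pairs $(I,U)$, where $I\subseteq V$, $|I|\le k$, and $U$ is a linear space of real functions on $\Omega$. Let the dimensions of these spaces sum to at most $N_0$. Let $T\subseteq V$ have size $t\ge2km$.*

*For each $m$-set $Q\subseteq T$, there is a real function $h_{T,Q}$ of $y_T$ such that $\mathbb E[h_{T,Q}\,g\chi]=0$ whenever $(I,U)\in\mathcal E$, $I\subseteq Q$, $g\in U$, and $\chi$ is a character whose support lies in $Q\setminus I$ and has size greater than $k-|I|$. These functions can be chosen such that*
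$$\mathbb E_{Q\subseteq T}\|h_{T,Q}-1\|^2\le2N_0(km/t)^{k+1}.$$

*Proof.* We work with complex functions on $\mathbb Z_k^T$. Call the complement in $T$ of the support of a character its *zero set*. There are $d_j=\binom tj(k-1)^{t-j}$ characters with a zero set of size $j$. For $1\le j\le m$,
$$\frac{d_{j-1}}{d_j}=\frac{j(k-1)}{t-j+1}\le\frac{km}t\le\frac12.$$

Let $W$ be spanned by the products $g^T\psi'$, where $(I,U)\in\mathcal E$, $I\subseteq T$, $g\in U$, and the zero set of the character $\psi'$ consists of $I$ and at most $m-k-1$ other vertices. Then
$$\dim W\le N_0\sum_{j\le m-k-1}d_j\le2N_0(km/t)^{k+1}d_m.$$

Let $\Pi$ be the orthogonal projection onto $W$. The numbers $\|\Pi\psi\|^2$, taken over all characters $\psi$, sum to $\dim W$. For each $Q$, choose a character $\psi$ with zero set $Q$ that minimizes $\|\Pi\psi\|$, and put $h=1-\psi\,\overline{\Pi\psi}$. We have $\|h-1\|=\|\Pi\psi\|$. Since all $m$-sets are the zero set of equally many characters, the bound on the average follows.

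For $g$ and $\chi$ as in the statement, the zero set of $\chi\psi$ is $Q$ minus the support of $\chi$. Hence $g^T\chi\psi\in W$, and
$$\mathbb E[hg\chi]=\mathbb E\big[g^T\chi\psi\cdot\overline{(\psi-\Pi\psi)}\big]=0.$$
The same holds for $\bar\chi$, so the real part of $h$ has the required properties. □

### 5.3 Cutting and Rescaling

For the rest of this section, suppose that a relaxation detects $m$-cliques and that
$$\beta=\sum_{i=1}^rb_i^{k+1}<(n/L)^{k+1}.\tag{6}$$
Fix a representation (4). Since $r\ge1$, we have $n>Lb_i$ for all $i$. In particular, $m\le n-2$, and Lemma 1 gives $\binom n2\le\beta$. Set
$$\rho=n^{-4k},\quad B=n^{5k},\quad\sigma=\frac1{2k\ln B}=\frac1{10k^2\ln n},\quad t=\Big\lfloor\frac{\sigma n}2\Big\rfloor,\quad p=\frac tn.$$
Then $2p\le\sigma$ and $t\ge n/(21k^2\ln n)$. Also, $t\ge2km$ and $t\ge emb_i$ for all $i$.

A *node* is a triple $\alpha=(i,I,\gamma)$, where $0\le i\le r$ and $\gamma$ colors a set $I\subseteq V$ with $|I|\le k$. Its *width* is $w=|I|$, and its *order* is $b=b_i$. In sums over nodes, $I$, $w$, and $b$ refer to the node being summed. A node is *proper* if $\gamma$ is injective, and it is a *root* if $I=\emptyset$. Its *children along* $S\subseteq V\setminus I$ are the $k^{|S|}$ extensions of $\gamma$ to $I\cup S$. There are at most $(r+1)(1+kn)^k\le n^{3k+1}$ nodes.

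**Normalization.** Let $\nu$ be a positive function on $\Omega$, to be chosen below. Let $F_\alpha$ be the restriction of $\nu F_i$ to $y_I=\gamma$, viewed as a function on $\mathbb Z_k^{V\setminus I}$. We restrict its values to the range of $\mathbb EF_\alpha$, which does not depend on $\nu$.

As in optimal design [10], let $Z_\alpha$ maximize the determinant over the convex hull of the values of $F_\alpha$. The maximizer is unique by strict concavity of $\ln\det$, and hence it is continuous in $\nu$. Optimality gives $\operatorname{tr}(Z_\alpha^{-1}F_\alpha)\le b$, so $F_\alpha\preceq bZ_\alpha$ everywhere. Put
$$C_\alpha=\mathbb EF_\alpha+\rho Z_\alpha,\qquad\Phi_\alpha=C_\alpha^{-1/2}(F_\alpha+\rho Z_\alpha)C_\alpha^{-1/2}.$$
Then $\mathbb E\Phi_\alpha=\mathrm{Id}$ and $0\preceq\Phi_\alpha\preceq(b/\rho+1)\mathrm{Id}\preceq B\,\mathrm{Id}$, so Lemma 2 applies. The resulting numbers $\delta_{\alpha,S}$ are continuous in $\nu$. If $F_\alpha\equiv0$, we set $Z_\alpha=0$ and $\delta_{\alpha,S}=0$.

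**Trees.** For each $m$-set $Q$ and each threshold $\xi\in[\frac12,1]$, we grow a tree from every root. The root with $i=0$ is not split. A proper node with $i\ge1$ is split into its children along the first nonempty set $S\subseteq Q\setminus I$, in a fixed order, that satisfies
$$|S|\le k-w\quad\text{and}\quad\delta_{\alpha,S}>\xi\theta^{2|S|}.$$
A node that is improper or has no such set is a leaf. The leaves of each tree partition $\Omega$.

We write $\sum^Q_\alpha$ for the sum over the *proper* leaves of all $r+1$ trees, averaged over uniform $\xi\in[\frac12,1]$. Given numbers $a_Q>0$, put
$$G_{\alpha,Q}=a_Q\,\nu\,\langle A_{i,Q},F_i\rangle\,1_\gamma.$$

The next lemma removes the dependence on $\varepsilon$, much as Forster's normalization [6] removes the margin from bounds on sign rank. It is a Sinkhorn scaling [22] of a matrix that itself depends on the scaling.

**Lemma 5.** *One can choose $\nu$ and the $a_Q$ such that*
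$$\sum\nolimits^Q_\alpha\mathbb E\,G_{\alpha,Q}=1\ \text{ for all }Q,\qquad\mathbb E_Q\sum\nolimits^Q_\alpha G_{\alpha,Q}(y)=1\ \text{ for all }y.\tag{7}$$

*Proof.* Let $\nu$ range over the cube $[\varepsilon/m^2,1]^\Omega$, and put $P_Q=\sum^Q_\alpha\langle A_{i,Q},F_i\rangle1_\gamma$. The root with $i=0$ is always a proper leaf, so $\varepsilon\le P_Q\le c_Q\le m^2$.

At any given $\nu$, the trees are locally constant in $\nu$ for all but finitely many $\xi$. By dominated convergence, $P_Q$ is continuous in $\nu$. Define
$$a_Q=\frac1{\mathbb E[\nu P_Q]},\qquad\bar P=\mathbb E_Q[a_QP_Q],\qquad\nu'(y)=\frac{\min\bar P}{\bar P(y)}.$$
The map $\nu\mapsto\nu'$ is continuous and sends the cube into itself. By Brouwer's theorem, it has a fixed point. There, $\nu\bar P$ is constant, and its mean is one. This gives (7). □

We fix this choice from now on.

### 5.4 Counting Nodes

Call a set $S\subseteq V\setminus I$ *heavy* for $\alpha$ if $1\le|S|\le k-w$ and $\delta_{\alpha,S}\ge\frac12\theta^{2|S|}$. The *active* nodes are the roots and, recursively, the children of active proper nodes along heavy sets. Every node of every tree is active. Put
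$$\Gamma=\frac{4k}{\sigma\theta^2}=640\,m^2k^4\ln n.$$
By Lemma 2(4), a node has at most $(\Gamma b/k)^s$ heavy sets of size $s$, and hence at most $(\Gamma b)^s$ children along them. An integer $w\ge1$ has $2^{w-1}$ compositions. Thus block $i$ has at most $2^{w-1}(\Gamma b_i)^w$ active nodes of width $w\ge1$. Consequently,
$$\sum_{\alpha\text{ active}}\Gamma^{k-w}b^{k+1-w}\le(2\Gamma)^k(\beta+1)\le N:=2(2\Gamma)^k\beta.\tag{8}$$

Let $\tau=3N(km/t)^{k+1}$. Substituting the parameters and using (6) gives
$$\frac{\tau\Lambda^2}{\sigma^{k+1}}\le6\beta\,\big(154880\,m^4k^2\ln n\big)^k\Big(\frac{210\,mk^5\ln^2n}n\Big)^{k+1}<10^{-4}.\tag{9}$$

For a node $\alpha$, let $U_\alpha$ be the span of the entries of $\nu F_i1_\gamma$. It has dimension at most $b^2$ and contains every $G_{\alpha,Q}$. Applying Lemma 4 to all active nodes would cost $b^{k+2}$ dimensions per block, one power of $b$ too many. We therefore group the nodes of width $k$ into fewer nodes of width $k-1$.

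**Lemma 6.** *Let $\alpha$ have width $w<k$, and put $s=k-w$. There is a family $\mathcal F_\alpha$ of at most $b^{s-1}(\Gamma/k)^s$ subsets of $V\setminus I$, each of size $s-1$, such that every heavy set of size $s$ contains one of them.*

*Proof.* For $s=1$, take the family $\{\emptyset\}$.

For $s=2$, take the vertices of a maximal matching of heavy pairs, as singletons. By Lemma 2(3), there are at most $8k^2b\,\theta^{-4}\ln B=4kb/(\sigma\theta^4)$ of them. This is within the bound because $k\sigma\le1$.

For $s\ge3$, delete one vertex from each heavy set. By Lemma 2(2), there are at most $2eb^2(\sigma\theta^2)^{-s}$ such sets, and $b^2\le b^{s-1}$. □

Let $\mathcal E$ consist of the pairs $(I,U_\alpha)$ for the following nodes:

- (a) the active nodes of width less than $k$;
- (b) the children of each such node $\pi$ along the sets in $\mathcal F_\pi$;
- (c) the improper nodes of width two with $i=0$.

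By (8), the dimensions sum to at most $N$ in each of (a) and (b). In (c), they sum to $k\binom n2\le k\beta\le N$.

Choose a uniformly random $t$-set $T\subseteq V$ and then a uniformly random $m$-set $Q\subseteq T$. Lemma 4 provides functions $h=h_{T,Q}$ with
$$\mathbb E_{T,Q}\|h-1\|^2\le2\tau.\tag{10}$$
For a node $\alpha$ in (a)–(c) with $I\subseteq Q$, and for $g\in U_\alpha$, it also gives
$$(hg)^Q=1_\gamma\varphi,\quad\text{where $\varphi$ is a function of $y_{Q\setminus I}$ of degree at most }k-w.\tag{11}$$

### 5.5 The Contradiction

*Proof (of Prop. 1).* We continue under assumption (6).

**Step 1: an exact identity.** Fix $T$, $Q$, and $\xi$. By (4), the function $a_Q\nu c_Q$ is the sum of $G_{\alpha,Q}$ over all leaves. We apply the functional $g\mapsto\mathbb E[Dhg]$ to both sides.

The function $\nu c_Q$ is a sum of functions belonging to nodes of type (c) inside $Q$. It is mapped to zero by (11) and Lemma 3(1). The same holds for the improper leaves of width less than $k$, which are of type (a).

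The leaves of width $k$ arise by splitting active nodes $\pi$ along heavy sets $S$. For each such split, choose $v\in S$ with $S\setminus\{v\}\in\mathcal F_\pi$, and group the leaves by their colors on $S\setminus\{v\}$. Each group sums to $G_{\pi',Q}$ for a node $\pi'$ of type (b) and width $k-1$.

If $\pi'$ is improper, the group has no proper leaf and contributes zero. If $\pi'$ is proper, the group has exactly one proper leaf $\alpha$. By (11) and Lemma 3(3), it then contributes $\mathbb E[D'hG_{\alpha,Q}]$.

Write $D_\alpha=D'$ for these leaves, and $D_\alpha=D$ for proper leaves of smaller width. This choice may depend on $Q$ and $\xi$, but not on $T$. Averaging over $\xi$ gives $\sum^Q_\alpha\mathbb E[D_\alpha hG_{\alpha,Q}]=0$. Since $D_\alpha$ and $h$ depend only on $y_T$, the Cauchy–Schwarz inequality yields
$$\sum\nolimits^Q_\alpha\mathbb E[D_\alpha G_{\alpha,Q}]\ \le\ \Lambda\,\|h-1\|\sum\nolimits^Q_\alpha\|G_{\alpha,Q}^T\|.\tag{12}$$

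**Step 2: typical cliques.** For a node $\alpha$ and an $m$-set $Q$, define
$$f=a_Q\langle A_{i,Q},F_\alpha\rangle,\qquad\kappa_{\alpha,Q}=\rho\,a_Q\langle A_{i,Q},Z_\alpha\rangle,\qquad\mu_{\alpha,Q}=\mathbb Ef+\kappa_{\alpha,Q}.$$
Thus $G_{\alpha,Q}=1_\gamma f$. Moreover, $f+\kappa_{\alpha,Q}=\langle A,\Phi_\alpha\rangle$ for a matrix $A\succeq0$ of trace $\mu_{\alpha,Q}$. Lemma 2(1) gives
$$\sum_S\sigma^{|S|}\|f_S\|^2\le e\mu_{\alpha,Q}^2,\qquad\|f_S\|^2\le\delta_{\alpha,S}\,\mu_{\alpha,Q}^2\quad(S\ne\emptyset).\tag{13}$$

Let $\kappa(Q)=\sum^Q_\alpha\kappa_{\alpha,Q}$. The matrix $Z_\alpha$ is a convex combination of values of $F_\alpha$, with coefficients independent of $Q$ and $\xi$. By the second identity in (7), each node therefore contributes at most $\rho$ to $\mathbb E_Q\kappa(Q)$. Hence $\mathbb E_Q\kappa(Q)\le\rho n^{3k+1}\le1/n$. The first identity in (7) gives
$$1\le\sum\nolimits^Q_\alpha k^{-w}\mu_{\alpha,Q}\le1+\kappa(Q).\tag{14}$$

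To control the terms of high degree, let
$$\Delta(Q)=\sum_{\substack{\alpha\text{ active}\\ I\subseteq Q}}\Bigg(\sum_{\substack{S\subseteq Q\setminus I\\ |S|=k+1-w}}\delta_{\alpha,S}+\sum_{\substack{S\subseteq V\setminus I\\ |S\cap Q|\ge k+2-w}}p^{|S\setminus Q|}\delta_{\alpha,S}\Bigg).$$
A given set of size $j$ lies in $Q$ with probability at most $(m/n)^j=p^j(m/t)^j$. By Lemma 2(4) and $2p\le\sigma$, the expected contribution of a node to the first inner sum is at most $b^{k+1-w}(m/t)^{k+1}$. By Lemma 2(2), its expected contribution to the second is at most
$$\sum_S\delta_{\alpha,S}\sum_{j\ge k+2-w}\binom{|S|}j\Big(\frac mn\Big)^{w+j}p^{|S|-j}\le\Big(\frac mt\Big)^{k+2}\sum_S(2p)^{|S|}\delta_{\alpha,S}\le eb^2\Big(\frac mt\Big)^{k+2}.$$
The last expression is at most $b(m/t)^{k+1}$, because $t\ge emb$. Now (8) gives $\mathbb E_Q\Delta(Q)\le\tau$.

Call $Q$ *typical* if $\kappa(Q)\le0.1$, $\Delta(Q)\le(10\Lambda)^{-2}$, and $Q$ contains no heavy set of the root with $i=0$. By Markov's inequality and (9), the first two conditions fail with probability at most $10/n$ and $0.01$, respectively. The third fails with probability at most $\sum_{s\ge1}(\Gamma m/(kn))^s\le0.01$, since $n>L$. Thus at least half of all $Q$ are typical.

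**Step 3: the left-hand side of (12).** Let $Q$ be typical, let $\alpha$ be a proper leaf, and abbreviate $\mu=\mu_{\alpha,Q}$. Write $f^{Q\setminus I}=\varphi+\varphi'$, where $\varphi$ collects the terms of degree at most $k-w$.

All nonempty $S\subseteq Q\setminus I$ with $|S|\le k-w$ satisfy $\delta_{\alpha,S}\le\theta^{2|S|}$. For $i\ge1$ this holds because $\alpha$ is a leaf, and for $i=0$ because $Q$ is typical. By (13),
$$\|\varphi_S\|\le\mu\theta^{|S|}\quad(S\ne\emptyset),\qquad\|\varphi'\|\le\mu\sqrt{\Delta(Q)}\le\frac{\mu}{10\Lambda}.$$
We use Lemma 3(2) if $w<k$. If $w=k$, then $\varphi$ is constant, and we use $\mathbb E[D_\alpha1_\gamma]=1/k!$. In both cases,
$$\mathbb E[D_\alpha G_{\alpha,Q}]\ge\frac{0.7\mu-\kappa_{\alpha,Q}}{(k)_w}-0.1\,k^{-w}\mu\ge0.6\,k^{-w}\mu-\kappa_{\alpha,Q}.$$
By (14), the left-hand side of (12) is at least $\frac12$.

**Step 4: the right-hand side of (12).** Keep $Q$ typical and fixed. Given $Q$, the set $T$ is a uniformly random $t$-set containing it. It contains a set $S$ with probability at most $p^{|S\setminus Q|}$. We treat the sets with $|S\cap Q|\le k+1-w$ by the first bound in (13), and the others by the second. This gives
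$$\mathbb E_T\|f^{T\setminus I}\|^2\le\sum_Sp^{|S\setminus Q|}\|f_S\|^2\le\big(e\sigma^{-(k+1-w)}+\Delta(Q)\big)\mu^2\le3\sigma^{-(k+1-w)}\mu^2.$$
Since $\|G^T_{\alpha,Q}\|^2=k^{-w}\|f^{T\setminus I}\|^2$ and $k\sigma\le1$, we obtain
$$\mathbb E_T\|G^T_{\alpha,Q}\|\le\sqrt3\,\sigma^{-(k+1)/2}k^{-w}\mu.$$
By (14), the last sum in (12) has conditional expectation at most $2\sigma^{-(k+1)/2}$. It is therefore at most $4\sigma^{-(k+1)/2}$ with conditional probability at least $\frac12$.

Together with Steps 2 and 3, inequality (12) now shows that $\|h-1\|\ge\sigma^{(k+1)/2}/(8\Lambda)$ with probability at least $\frac14$ over $(T,Q)$. By (10),
$$2\tau\ge\frac{\sigma^{k+1}}{256\Lambda^2}.$$
This contradicts (9). Hence (6) is false, and (5) holds. □

## 6 Conclusion

For fixed $k$, the large matrix in $\Theta_{k,n}$ is essentially necessary for its clique guarantee. It can be exchanged for smaller blocks only at the rate needed to cover all $(k+1)$-sets by principal submatrices, up to logarithmic factors. This remains so if the guarantee of one half is lowered to an arbitrary positive number.

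The lower bound concerns one relaxation that serves all edge weights. It does not restrict cutting planes or decompositions chosen for a particular network. The constants are also too large for the bound to be informative at the instance sizes in [4].

Two questions remain. Can the logarithmic factor in (5) be removed for fixed $k$? What is the true dependence on the clique size $m$? The pigeonhole principle shows that about $m/k$ disjoint principal submatrices of order about $kn/m$ detect all $m$-cliques, whereas Proposition 1 loses a factor $m^5$.

## References

[1] Alon, N., Boppana, R. B. The monotone circuit complexity of Boolean functions. *Combinatorica*, 7:1–22 (1987).

[2] Chan, S. O., Lee, J. R., Raghavendra, P., Steurer, D. Approximate constraint satisfaction requires large LP relaxations. *J. ACM*, 63(4) (2016).

[3] Chopra, S., Rao, M. R. The partition problem. *Math. Program.*, 59:87–115 (1993).

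[4] Eisenblätter, A. The semidefinite relaxation of the k-partition polytope is strong. In *Proc. IPCO 2002*, LNCS 2337, pp. 273–290. Springer (2002).

[5] Fawzi, H., Parrilo, P. A. Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity. arXiv:1311.2571 (2013).

[6] Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.*, 65:612–625 (2002).

[7] Gottlieb, D. H. A certain class of incidence matrices. *Proc. Amer. Math. Soc.*, 17:1233–1237 (1966).

[8] Gouveia, J., Parrilo, P. A., Thomas, R. R. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38:248–264 (2013).

[9] Hrubeš, P. On ε-sensitive monotone computations. *Comput. Complexity*, 29 (2020).

[10] Kiefer, J., Wolfowitz, J. The equivalence of two extremum problems. *Canad. J. Math.*, 12:363–366 (1960).

[11] Kothari, P. K., Lin, A. D. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300 (2026).

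[12] Kothari, P. K., Meka, R., Raghavendra, P. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *Proc. STOC* (2017).

[13] Lee, J. R., Raghavendra, P., Steurer, D. Lower bounds on the size of semidefinite programming relaxations. In *Proc. STOC* (2015).

[14] Lieb, E. H., Ruskai, M. B. Proof of the strong subadditivity of quantum-mechanical entropy. *J. Math. Phys.*, 14:1938–1941 (1973).

[15] Nayak, A. Optimal lower bounds for quantum automata and random access codes. In *Proc. FOCS* (1999).

[16] O'Donnell, R. *Analysis of Boolean Functions.* Cambridge University Press (2014).

[17] de Oliveira Oliveira, M., Pudlák, P. Representations of monotone Boolean functions by linear programs. *ACM Trans. Comput. Theory*, 11(4) (2019).

[18] Part, F. Nonnegative rank bounds for the Algebraic Monotone Calculus. arXiv:2611.01055 (2026).

[19] Pelleriti, N., Pokutta, S. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578 (2026).

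[20] Pitassi, T., Robere, R. Strongly exponential lower bounds for monotone computation. In *Proc. STOC* (2017).

[21] Sheshadri, K. Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares. arXiv:2607.23471 (2026).

[22] Sinkhorn, R. Diagonal equivalence to matrices with prescribed row and column sums. *Amer. Math. Monthly*, 74:402–405 (1967).

[23] Song, D., Parrilo, P. A. On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. arXiv:2105.02080 (2021).

[24] Wang, G., Hijazi, H. Exploiting sparsity for the min k-partition problem. arXiv:1709.00485 (2017).

[25] Yannakakis, M. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.*, 43:441–466 (1991).
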